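# UNIVERSALITY AND EXACT LIMITS OF REGULARIZATION BY SYNTHETIC DATA

Claude

*Autonomous unpublished manuscript*

Maximum likelihood can be stabilized by pooling the observations with weighted synthetic data. Exact asymptotics are known for particular ways of generating such data, but not for the best way. We settle this question for logistic regression with a Gaussian design whose dimension grows linearly with the sample size. The coefficient vector is a sum of at least polylogarithmically many independent light-tailed components, such as a random $d\times d$ matrix of rank $r$ with $\log^5 d\ll r\ll d$. We first prove that every synthetic dataset of polynomial total weight, finite or infinite, yields the same asymptotic error as it would for an unstructured Gaussian coefficient vector. We then show that the smallest achievable squared error is exactly that of optimally tuned ridge regularization, although nuclear-norm regularization is consistent. In the matrix model, both results persist when the synthetic data are chosen after seeing the observations, provided that the choice carries $o(rd)$ bits. Neither the restriction on the weight nor the one on the choice can be dropped. The main tool is a new invariance principle for Moreau envelopes whose error depends only logarithmically on the dimension.

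*Keywords and phrases:* synthetic data, catalytic prior, exact asymptotics, universality, low-rank matrices.

## 1. Introduction

A model that is too large for the available sample can be stabilized with artificial observations. The catalytic priors of Huang et al. (2020) formalize this practice, and their posterior mode maximizes a weighted likelihood of the real and synthetic data. Li and Huang (2024) derived the exact high-dimensional behavior of this estimator when the synthetic covariates are Gaussian and the synthetic responses follow a logistic model.

The analyst, however, is free to choose other covariates, responses and weights. This freedom matters: synthetic points on the coordinate axes reproduce the Lasso and therefore exploit sparsity (Huang et al., 2022). One might hope that well-designed synthetic data could convey any structural knowledge in the same way, with no change to the fitting software. This paper determines what the best design achieves for a broad class of structured coefficients.

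### 1.1. MAP estimation with arbitrary synthetic data

Let $\{(X_i,Y_i)\}_{i=1}^n$ be observations in $\mathbb R^p\times\{0,1\}$ from a logistic regression with coefficient $\beta_0$. Put $\rho(t)=\log(1+e^t)$ and
$$L_n(\beta)=\frac1n\sum_{i=1}^n\big[\rho(X_i^\top\beta)-Y_iX_i^\top\beta\big].$$
The maximum a posteriori (MAP) estimator is
$$\widehat\beta_R=\arg\min_\beta\{nL_n(\beta)+R(\beta)\},\qquad R(\beta)=\tau\,\mathbb E^*\big[\rho(X^{*\top}\beta)-Y^*X^{*\top}\beta\big].\tag{1}$$
Here $\tau\ge0$, and $\mathbb E^*$ refers to an arbitrary distribution of $(X^*,Y^*)$. An empirical distribution gives a finite synthetic dataset, and a general one gives a population catalytic prior. We call $\tau\,\mathbb E^*\|X^*\|$ the *total weight*. Under the usual choice $\tau\propto p$ with standardized covariates, it is $O(p^{3/2})$.

We address three questions. 1. Can the asymptotic behavior of (1) be described for all synthetic datasets at once? 2. Can synthetic data exploit structure such as low rank? 3. What is the smallest error that synthetic data can achieve?

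### 1.2. Our contribution

1. We prove a nonasymptotic invariance principle (Theorem 2.1). The Moreau envelope of a synthetic-data penalty has nearly the same mean at a sum of $r$ independent light-tailed vectors as at a Gaussian vector, once $r$ exceeds a power of the logarithms of the dimension and the total weight.

2. We deduce universality with respect to the coefficients (Theorem 3.1). The MAP estimator has the same error for a random low-rank matrix or tensor as for a Gaussian vector. This includes transfer learning, where the target differs from a known source by a low-rank update.

3. We show that three scalar relations constrain the bias and variance for every synthetic dataset (Theorem 3.2). Optimizing over them, we find that the best squared error equals that of optimally tuned ridge (Theorem 3.3).

4. We show that our restrictions are needed (Section 4). In particular, synthetic data of exponentially large weight do recover a low-rank matrix.

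### 1.3. Related literature

Exact asymptotics for logistic regression were obtained by Sur and Candès (2019) for the maximum likelihood estimator and by Salehi, Abbasi and Hassibi (2019) for separable penalties. Sterzinger and Kosmidis (2023) and Li and Huang (2024) each treat a specific kind of artificial data. Loureiro et al. (2021) allow general convex penalties, and express the error through a $p$-dimensional proximal map at a noisy copy of the signal. Our task is to determine what that map can do. For an exactly Gaussian signal, Stein's lemma splits it into linear shrinkage and uncorrelated noise. We show that this description holds for signals that are very far from Gaussian, and that the noise never helps. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) study limits of convex penalties in linear regression. The obstacle here is different, since the convex nuclear norm succeeds.

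Universality results for regularized estimators usually concern the design (Han and Shen, 2023; Mallory, Huang and Austern, 2025), whereas ours concerns the signal. The invariance principles of Harsha, Klivans and Meka (2012) and Chernozhukov, Chetverikov and Kato (2017) also have logarithmic dependence on the dimension. They control the probability of lying in a polytope, which involves fixed linear forms of the random vector. In our problem the linear forms are evaluated at an optimizer that depends on the whole vector.

The closest lower bound is due to Fawzi (2018). He proved that a polytope containing the $d\times d$ density matrices, with at most twice their Gaussian width, has extension complexity at least $\exp(cd^{1/3})$. Widths of relaxations govern statistical error (Chandrasekaran and Jordan, 2013), so his result indicates that small linear programs cannot match spectral constraints. It does not rule out partial gains, and it does not identify the error. For the signals considered here, we show that the gain over ridge is zero.

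Our smoothing uses the Gaussian variational approximation, whose convexity was studied by Challis and Barber (2013). We use it to give each term of the penalty its own scale, in the spirit of the weighted barriers of Lee and Sidford (2014). The passage to logistic regression follows the usual route through the convex Gaussian min-max theorem (CGMT).

### 1.4. Organization and Notation

Section 2 states the invariance principle. Section 3 treats the linear asymptotic regime, Section 4 examines the conditions, and Section 5 lists open questions. The Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The standard normal density and distribution function are $\phi$ and $\Phi$. If (1) has several solutions, $\widehat\beta_R$ is the one of least norm. If it has none, its norm and error are infinite by convention.

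## 2. An invariance principle for synthetic-data penalties

Let $\mathcal C(W)$ be the class of functions
$$R(x)=c+\langle v,x\rangle+\int(\langle a,x\rangle-b)_+\,d\nu(a,b),\tag{2}$$
where $\nu$ is a positive measure on $S^{p-1}\times\mathbb R$ of mass at most $W$ with $\int|b|\,d\nu<\infty$. We call each pair $(a,b)$ a *hinge*.

If $\xi$ is standard logistic, then $\rho(t)=\mathbb E(t-\xi)_+$. Hence every penalty in (1) of total weight at most $W$ belongs to $\mathcal C(W)$. The generalized Lasso and group Lasso penalties also have the form (2), so our results apply to them.

**CONDITION 1.** The vectors $B_1,\dots,B_r\in\mathbb R^p$ are independent, with mean zero and covariance $I_p$. There are constants $K\ge2$ and $q\ge1/2$ such that $\mathbb P(|\langle a,B_j\rangle|>Kt^q)\le2e^{-t}$ for all unit vectors $a$, all $j$ and all $t\ge1$.

Condition 1 allows strong dependence among the coordinates. Our main example is the *matrix model*, where $p=d^2$, $r\le d$ and $B_j=u_jv_j^\top$ with independent $u_j,v_j\sim N(0,I_d)$. Gaussian hypercontractivity gives the condition with $q=1$. It likewise gives $q=k/2$ for rank-one Gaussian tensors of fixed order $k$.

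Put $S=r^{-1/2}\sum_jB_j$, let $G\sim N(0,I_p)$, and define
$$F_R(y)=\max_x\{\langle y,x\rangle-\tfrac12\|x\|^2-R(x)\}.$$
Thus $\frac12\|y\|^2-F_R(y)$ is the Moreau envelope of $R$, and $\nabla F_R$ is its proximal map.

**THEOREM 2.1.** *Suppose Condition 1 holds, and let $\Omega=\max(W,p,r,3)$. There is a constant $C$, depending only on $K$ and $q$, such that for every $R\in\mathcal C(W)$ and $y\in\mathbb R^p$,*
$$\frac1p\big|\mathbb EF_R(y+S)-\mathbb EF_R(y+G)\big|\le C\left(\frac{(\log\Omega)^{3+2q}}{r}\right)^{1/4}.$$

The theorem requires no smoothness, incoherence or conditioning of the hinges. In the matrix model it applies even though the laws of $S$ and $G$ are mutually singular and a single singular value decomposition distinguishes them.

We briefly describe the proof. Lindeberg's method replaces one summand at a time, but each summand has length about $\sqrt{p/r}$, which is far too large for a Taylor expansion of $F_R$. We therefore replace the point $x$ by a Gaussian distribution and optimize its covariance together with its mean. The optimality condition for the covariance implies that, in the direction of each hinge, the response to one summand is much smaller than the smoothing scale. A primal and a dual trial point, both built from this linear response, then give matching second-order bounds.

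## 3. Characterization in the linear asymptotic regime

### 3.1. Universality with respect to the coefficients

**CONDITION 2.** We have $n/p\to\delta\in(0,\infty)$ and
$$\beta_0=\beta_s+\kappa S/\sqrt p.$$
Here $\kappa>0$, the vector $\beta_s$ is deterministic with $\|\beta_s\|\to\kappa_2\ge0$, and Condition 1 holds with fixed $K,q$. Given $\beta_0$, the observations are i.i.d. with $X_i\sim N(0,I_p)$ and $Y_i\mid X_i\sim\mathrm{Bern}(\rho'(X_i^\top\beta_0))$.

The vector $\beta_s$ represents what is known beforehand, such as the coefficient of a source study. The limiting signal strength is $\kappa_1=(\kappa_2^2+\kappa^2)^{1/2}$.

**CONDITION 3.** The analyst chooses from a finite deterministic family $\mathcal R\subset\mathcal C(W)$, where $[\log(W+p)]^{3+2q}=o(r)$. Either $|\mathcal R|$ is bounded, or the matrix model holds and $\log|\mathcal R|=o(rd)$.

The family may depend on $p$ and may be designed with full knowledge of $\beta_s$ and of the law of $\beta_0$. Our conclusions hold simultaneously over $\mathcal R$, so the final choice may depend on the observations, or even on $\beta_0$. In the matrix model this covers tuning $\tau$ on a grid and fitting a generator whose parameters are stored in $o(rd)$ bits. Randomness independent of the data and of $\beta_0$ is handled by conditioning.

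For $D>0$, let $\mathcal E_D(R)$ be the expectation of $\min(\|\widehat\beta_R-\beta_0\|^2,D)$ in the *Gaussian model*, in which $S$ is replaced by $G$.

**THEOREM 3.1.** *Under Conditions 2 and 3, for every $D>0$,*
$$\max_{R\in\mathcal R}\Big|\min\big(\|\widehat\beta_R-\beta_0\|^2,D\big)-\mathcal E_D(R)\Big|\xrightarrow{\mathbb P}0.$$
*In particular, $\min_{R\in\mathcal R}\|\widehat\beta_R-\beta_0\|^2\ge\kappa^2/(1+\delta\kappa^2/4)-o_{\mathbb P}(1)$.*

Synthetic data can therefore convey the center $\beta_s$, but they draw no benefit from the low rank of $\beta_0-\beta_s$.

### 3.2. Exact asymptotics with arbitrary synthetic data

For the rest of this section, let $\beta_s=0$, so that $\kappa_1=\kappa$. Let $\widehat\alpha_R=\langle\widehat\beta_R,\beta_0\rangle/\|\beta_0\|$, and let $\widehat\sigma_R$ be the norm of the component of $\widehat\beta_R$ orthogonal to $\beta_0$.

Let $U$ have density $2\rho'(-\kappa_1u)\phi(u)$, and let $Z\sim N(0,1)$ be independent of $U$. Put $V_t(x)=x-\mathrm{Prox}_{t\rho}(x)$. Define $\mathcal S$ as the set of $(\alpha,\sigma)\in[0,\infty)^2$ such that, with $\omega=\alpha U+\sigma Z$, some $t\ge0$ satisfies
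$$\alpha=\delta\kappa\,\mathbb E[\rho'(\kappa U)V_t(\omega)],\tag{3}$$
$$\delta\,\mathbb E[V_t(\omega)^2]\le\sigma^2,\tag{4}$$
$$\delta\,\mathbb E[V_t'(\omega)]\le1.\tag{5}$$

**THEOREM 3.2.** *Suppose Conditions 2 and 3 hold with $\beta_s=0$, and fix $\epsilon,D>0$. With probability tending to one, every $R\in\mathcal R$ with $\|\widehat\beta_R\|\le D$ has $(\widehat\alpha_R,\widehat\sigma_R)$ within distance $\epsilon$ of $\mathcal S$.*

**REMARK 1.** After a change of notation, (3) is the third equation in system (6) of Li and Huang (2024). Their other two equations are (4) and (5), with explicit slack terms contributed by Gaussian synthetic data. By Theorem 3.2, changing the synthetic data only changes these two slacks. The slack in (5) acts as a ridge penalty, and the slack in (4) is additional variance.

### 3.3. Optimality of ridge regularization

For $\lambda>0$, let $\mathcal E(\lambda)$ be the limiting squared error under the ridge penalty $R(\beta)=n\lambda\|\beta\|^2/2$. Set $\mathcal E_{\rm ridge}=\inf_{\lambda>0}\mathcal E(\lambda)$, a function of $(\delta,\kappa)$ alone.

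**THEOREM 3.3.** *Suppose Conditions 2 and 3 hold with $\beta_s=0$. Then $\mathcal E_{\rm ridge}>0$ and*
$$\min_{R\in\mathcal R}\|\widehat\beta_R-\beta_0\|^2\ge\mathcal E_{\rm ridge}-o_{\mathbb P}(1).$$
*Conversely, for every $\lambda>0$, there is a synthetic dataset of size $2p$ and total weight $O(p^3)$ whose squared error converges in probability to $\mathcal E(\lambda)$.*

For example, take a $d\times d$ coefficient matrix of rank $\lceil\log^6d\rceil$. It has $O(d\log^6d)$ free parameters, and the sample size is of order $d^2$. Nevertheless, no synthetic dataset of polynomial weight improves on ridge by any fixed amount.

## 4. Necessity of the conditions

The nuclear norm is the standard way to exploit low rank (Negahban and Wainwright, 2011). Synthetic data can imitate it if exponential weight is allowed.

**PROPOSITION 4.1.** *Suppose Condition 2 holds in the matrix model with $\beta_s=0$ and $r\ge\log d$. Let $m\le d$ be integers with $m/r\to\infty$. There is a deterministic finite synthetic dataset of total weight $\exp(O(m^2))$ for which $\|\widehat\beta_R-\beta_0\|\to0$ in probability.*

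Thus the best error is $\mathcal E_{\rm ridge}$ when $\log p\ll\log W\ll r^{1/5}$, and it is zero when $\log W\gg r^2$ and $\log d\le r\ll d$.

**REMARK 2.** The order $o(rd)$ in Condition 3 is sharp. The matrices of rank at most $r$ and norm at most $2\kappa$ have an $\epsilon$-net of size $\exp(O_\epsilon(rd))$ (Candès and Plan, 2011). Use each net point as the generator of a population catalytic prior with Gaussian covariates and $\tau=n^2$. Since $L_n$ is $O_{\mathbb P}(1)$-Lipschitz, each estimator is within $O_{\mathbb P}(1/n)$ of its generator. One of them is therefore within $\epsilon+o_{\mathbb P}(1)$ of $\beta_0$. To beat ridge, the choice of generator must carry as many bits, up to a constant factor, as a description of $\beta_0$ itself.

**REMARK 3.** Sparse vectors are sums of components $\pm\sqrt p\,e_J$ with $J$ uniform. These violate the tail bound in Condition 1, which is why the Lasso is consistent with our results.

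## 5. Discussion

We have determined the best squared error attainable by regularizing logistic regression with synthetic data, for coefficients built from many light-tailed components. It equals the error of ridge, because the penalty responds to such coefficients only through their first two moments.

Several questions remain open. First, we locate the critical value of $\log W$ only between $r^{1/5}$ and $r^2$, and our results say nothing about bounded rank. Second, Theorem 2.1 involves no design, but Section 3 assumes a Gaussian one. Third, schemes that reuse the observed covariates as synthetic covariates depend on the data through too many bits to satisfy Condition 3, and their limits are unknown.

## APPENDIX A: PROOFS

### A.1. Proof of Theorem 2.1

Notation introduced in this subsection is local to it. Put $k=\log\Omega$ and
$$\mu=(k^{3+2q}/r)^{1/2},\qquad L=30\sqrt k,\qquad\theta=\frac{K(40k)^q}{\sqrt{\mu r}},\qquad\epsilon=L^3\theta,\qquad\eta=\Omega^{-12}.$$
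Then $\epsilon$ is a constant multiple of $\sqrt\mu$, and we must bound the difference of expectations by $Cp\sqrt\mu$.

Since $F_R$ is convex with a 1-Lipschitz gradient, both expectations lie in $[F_R(y),F_R(y)+p/2]$. We may therefore assume that $\mu$ and $\epsilon$ are smaller than any given constant. Then $\Omega\ge r\ge\mu^{-2}$ is large, and $\mu,\theta\ge\Omega^{-1/2}$. We use repeatedly that $(1+z^2)\phi(z)\le1$ for all $z$, and that
$$(1+z^2)\phi(z)\le\Omega^{-20}\qquad\text{for }|z|\ge L/3.\tag{6}$$

**Step 1: Smoothing.** Let $J_y(x)=\frac12\|x\|^2+R(x)-\langle y,x\rangle$, with minimizer $x_*=\nabla F_R(y)$. Define
$$\Psi(y)=\max_{m\in\mathbb R^p,\ H\succ0}\{\mu\log\det H-\mathbb EJ_y(m+HG)\}.$$
The objective is jointly concave, and the maximum is attained. The function $\Psi$ is the conjugate of a 1-strongly convex function of $m$. Hence its gradient is the optimal $m$ and is 1-Lipschitz.

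Compare the optimum with $(x_*+t(m-x_*),tH)$ for $0<t<1$. By convexity of $J_y$,
$$(1-t)[\mathbb EJ_y(m+HG)-J_y(x_*)]\le-\mu p\log t.$$
Letting $t\uparrow1$ and using strong convexity gives $\|m-x_*\|^2\le2\mu p$. So $\Psi-F_R$ is $\sqrt{2\mu p}$-Lipschitz. Since $\mathbb E\|S\|$ and $\mathbb E\|G\|$ are at most $\sqrt p$, it suffices to prove the theorem with $\Psi$ in place of $F_R$.

**Step 2: Local coordinates.** Fix $y$ and the optimal $(m,H)$. Let
$$h(t,s)=\mathbb E(t+sZ)_+=t\Phi(t/s)+s\phi(t/s),$$
whose partial derivatives are $\Phi(t/s)$ and $\phi(t/s)$. For each hinge put
$$s=\|Ha\|,\qquad e=Ha/s,\qquad z=(\langle a,m\rangle-b)/s,\qquad w=s\phi(z).$$
Every nondegenerate Gaussian law can be written as $N(m+x,H(I+A)^2H)$ with $A$ symmetric and $I+A\succ0$. For $\xi=(x,A)$, define the linear functions
$$u=\langle a,x\rangle/s,\qquad g=e^\top Ae,\qquad f=Ae-ge,\qquad\chi=u-zg.$$
Under this law the hinge has expectation $s\,h(z+u,\varrho)$, where $\varrho=((1+g)^2+\|f\|^2)^{1/2}$.

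Stationarity in $A$ at $\xi=0$ gives
$$H^2+\int w\,ee^\top d\nu=\mu I.\tag{7}$$
In particular, $s\le\sqrt\mu\le1$. Because all first-order terms vanish at the optimum,
$$\mathcal D(\Delta):=\Psi(y+\Delta)-\Psi(y)-\langle\Delta,m\rangle=\sup_\xi\{\langle\Delta,x\rangle-D(\xi)\},$$
where
$$D(\xi)=\tfrac12\|x\|^2+\tfrac12\|AH\|^2+\mu[\operatorname{tr}A-\log\det(I+A)]+\int D_{a,b}(\xi)\,d\nu,$$
$$D_{a,b}(\xi)=s\big[h(z+u,\varrho)-(z+u)\Phi(z)-(1+g)\phi(z)\big]\ge0.$$

Consider the positive definite quadratic form
$$Q(\xi)=\|x\|^2+\|AH\|^2+\mu\|A\|^2+\int w(\chi^2+\|f\|^2)\,d\nu,$$
and write $Q(\xi,\xi')$ for its bilinear form. From now on, $\xi$ is the solution of
$$Q(\xi,\xi')=\langle\Delta,x'\rangle\qquad\text{for all }\xi'=(x',A'),\tag{8}$$
and $Q$ means $Q(\xi)$. Then $\xi$ is linear in $\Delta$, and $Q=\langle\Delta,x\rangle\le\|\Delta\|^2$. We will show that $\mathcal D(\Delta)$ is close to $Q/2$.

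**Step 3: The response is small on almost all hinges.** First, $|g|$ and $\|f\|$ are at most $\|A\|\le\|\Delta\|/\sqrt\mu$. Next, $u=\langle e,H^{-1}x\rangle$, so (7) gives
$$\mu\|H^{-1}x\|^2=\|x\|^2+\int wu^2d\nu\le\|x\|^2+2\int w\chi^2d\nu+2\int wz^2g^2d\nu.$$
Split the last integral at $|z|=L$. By (6) and (7), it is at most $(L^2+1)\mu\|A\|^2$. The right side is thus at most $4L^2Q$, and $|u|\le2L\|\Delta\|/\sqrt\mu$.

These bounds hold for every $\Delta$, so they bound the norms of $u$ and $g$ as linear functionals of $\Delta$. Now let $\Delta=B/\sqrt r$, where $B$ is one of the $B_j$ or a standard Gaussian vector. Let $\mathcal B$ be the set of hinges with $|u|>2L\theta$ or $|g|>\theta$. By Condition 1, each hinge belongs to $\mathcal B$ with probability at most $4\Omega^{-40}$. By Markov's inequality, with probability at least $1-2\Omega^{-9}$,
$$\nu(\mathcal B)\le\Omega^{-19},\qquad\|\Delta\|\le\Omega^5.\tag{9}$$
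We assume (9) through Step 5.

Call a hinge *exceptional* if it belongs to $\mathcal B$ or has $|z|>L$, and *regular* otherwise. The bounds above, together with (6) and (9), give
$$\int_{\rm exc}\phi(z)\big[(1+|z|)|\chi|+\|f\|\big]d\nu\le\eta.\tag{10}$$
Regular hinges have $|\chi|\le3L\theta$.

Taking $x'=0$ in (8) and using (7), we obtain
$$2\mu A=\int w(z\chi+g)\,ee^\top d\nu.$$
Since $|g|\le\|A\|_{\rm op}$, it follows from (7) and (10) that $2\mu\|A\|_{\rm op}\le3\mu L^2\theta+\eta+\mu\|A\|_{\rm op}$. Hence $\|A\|_{\rm op}\le4L^2\theta$. Consequently, on regular hinges,
$$|g|,\quad L|\chi|,\quad L\|f\|,\quad\|A\|_{\rm op}\ \le\ 4\epsilon.\tag{11}$$

**Step 4: Lower bound.** We evaluate $D$ at $\xi$. Put $z_1=(z+u)/\varrho$. By homogeneity of $h$ and Taylor's theorem, for some $\tilde z$ between $z$ and $z_1$,
$$D_{a,b}(\xi)=s\big[\tfrac12\varrho\,\phi(\tilde z)(z_1-z)^2+\phi(z)(\varrho-1-g)\big].$$
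Moreover,
$$0\le\varrho-1-g\le\frac{\|f\|^2}{2(1+g)},\qquad z_1-z=\frac{\chi-z(\varrho-1-g)}{\varrho}.$$
There are three cases.

- On regular hinges, (11) gives $|z_1-z|\le(1+C\epsilon)(|\chi|+4\epsilon\|f\|)$ and $\phi(\tilde z)\le(1+C\epsilon)\phi(z)$. Hence $D_{a,b}(\xi)\le\frac12(1+C\epsilon)w(\chi^2+\|f\|^2)$.
- On $\mathcal B$, the Lipschitz property of $h$ gives $D_{a,b}(\xi)\le2s(|u|+\|Ae\|)\le4\|\Delta\|$.
- On the remaining hinges, $|z|>L$ and $|u|\le1$. So $z_1$ has the sign of $z$, and $|z_1|\ge L/3$. By (6), $D_{a,b}(\xi)\le\varrho\phi(z_1)+(|z|+1)(1-\Phi(|z|))\le3\Omega^{-20}$.

Finally, $\operatorname{tr}A-\log\det(I+A)\le\frac12(1+C\epsilon)\|A\|^2$. Summing these bounds,
$$\mathcal D(\Delta)\ge Q-D(\xi)\ge\tfrac12Q-C\epsilon Q-2\eta.\tag{12}$$

**Step 5: Upper bound.** We construct an affine minorant of $D_{a,b}$ for each regular hinge. Let $\mathcal I=\phi\circ\Phi^{-1}$, so that $\mathcal I'=-\Phi^{-1}$ and $\mathcal I''=-1/\mathcal I$. Restricting the expectation that defines $h$ to an upper tail of probability $\pi\in(0,1)$ gives
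$$h(t,\|v_1\|)\ge\pi t+\langle v_2,v_1\rangle\qquad\text{whenever }\|v_2\|\le\mathcal I(\pi).\tag{13}$$

Take $\pi=\Phi(z)+\phi(z)\chi$. By (11), $\phi$ varies by a factor $1+O(\epsilon)$ within distance $2|\chi|$ of $z$. So $\pi\in(0,1)$, and Taylor's theorem gives
$$\mathcal I(\pi)\ge\phi(z)\big[1-z\chi-\tfrac12(1+C\epsilon)\chi^2\big].$$
Next take
$$v_2=\phi(z)\big[(1-z\chi-c)e+f\big],\qquad c=\tfrac12(1+C_1\epsilon)(\chi^2+\|f\|^2).$$
Since $f\perp e$, we have $\|v_2\|\le\phi(z)[1-z\chi-c+\frac12(1+C\epsilon)\|f\|^2]$. Thus $\|v_2\|\le\mathcal I(\pi)$ for a sufficiently large constant $C_1$.

Let $\xi'$ be arbitrary with $I+A'\succ0$, and denote its coordinates by primes. Applying (13) with $t=z+u'$ and $v_1=e+A'e$ gives
$$D_{a,b}(\xi')\ge w\big[\chi\chi'+\langle f,f'\rangle-c-cg'\big].$$
On exceptional hinges we use $D_{a,b}\ge0$. By (10), their contribution to $Q(\xi,\xi')$ has the form $\langle x_1,x'\rangle+\operatorname{tr}(\Gamma_1A')$, with $\Gamma_1$ symmetric and $\|x_1\|,\|\Gamma_1\|\le\eta$.

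Put $\Gamma=\int_{\rm reg}wc\,ee^\top d\nu$ and $N=A+(\Gamma+\Gamma_1)/\mu$. By (8),
$$\begin{aligned}\langle\Delta,x'\rangle-D(\xi')\le{}&\big[\langle x+x_1,x'\rangle-\tfrac12\|x'\|^2\big]+\big[\langle AH,A'H\rangle-\tfrac12\|A'H\|^2\big]\\&+\mu\big[\operatorname{tr}((N-I)A')+\log\det(I+A')\big]+\int_{\rm reg}wc\,d\nu.\end{aligned}$$
By (7) and (11), $0\preceq\Gamma\preceq C\epsilon^2\mu I$. Also $\operatorname{tr}\Gamma\le Q$, so $\|\Gamma\|^2\le C\epsilon^2\mu Q$. Hence
$$\|N\|_{\rm op}\le C\epsilon,\qquad\sqrt\mu\,\|N\|\le\sqrt\mu\,\|A\|+C\epsilon\sqrt Q+\eta/\sqrt\mu.$$
The first two brackets are at most $\frac12\|x+x_1\|^2$ and $\frac12\|AH\|^2$. The third is maximized at $I+A'=(I-N)^{-1}$, where it equals
$$-\operatorname{tr}N-\log\det(I-N)\le\tfrac12(1+C\epsilon)\|N\|^2.$$
Summing and using (9),
$$\mathcal D(\Delta)\le\tfrac12Q+C\epsilon Q+C\Omega^{-6}.\tag{14}$$

**Step 6: Replacement.** When (9) fails, both $\mathcal D(\Delta)$ and $Q/2$ lie in $[0,\|\Delta\|^2/2]$. Condition 1 gives $\mathbb E\|\Delta\|^4\le C(p/r)^2$. Combining (12), (14) and the Cauchy–Schwarz inequality,
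$$\big|\mathbb E\Psi(y+\Delta)-\Psi(y)-\tfrac12\mathbb EQ\big|\le C\epsilon p/r.$$
Since $Q$ is a fixed quadratic form in $\Delta$, its expectation is the same for $B_j$ as for a standard Gaussian vector. The bound is uniform in $y$. Replacing the $r$ summands one at a time, conditionally on the others, gives a total error of at most $C\epsilon p$. ∎

### A.2. Reduction to a scalar problem

Assume Conditions 2 and 3.

**LEMMA A.1.** *There are events $\mathcal G_p$, determined by the components of $\beta_0$, such that $\mathbb P(\mathcal G_p)\to1$ and $\|\beta_0\|\to\kappa_1$ uniformly on $\mathcal G_p$. For all convex 1-Lipschitz functions $f_p$ and all $\epsilon>0$,*
$$\mathbb P\big(\mathcal G_p\cap\{|f_p(\beta_0)-\mathbb Ef_p(\beta_0)|>\epsilon\}\big)=o(1/|\mathcal R|).$$

*Proof.* The Moreau envelope $\tilde f$ of $f_p$ with parameter $\eta$ is within $\eta/2$ of $f_p$. Its gradient is bounded by one and is $\eta^{-1}$-Lipschitz. Put $D_j=\kappa B_j/\sqrt{rp}$. By the Efron–Stein inequality and a first-order expansion at $\beta_0-D_j$,
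$$\operatorname{Var}\tilde f(\beta_0)\le\sum_j\mathbb E[\tilde f(\beta_0)-\tilde f(\beta_0-D_j)]^2\le\frac{2\kappa^2}p+\frac C{\eta^2r}.$$
Thus $\operatorname{Var}f_p(\beta_0)\to0$. Since $\mathbb E\|\beta_0\|^2\to\kappa_1^2$, we also get $\|\beta_0\|\to\kappa_1$ in probability. Taking $\mathcal G_p=\{|\|\beta_0\|-\kappa_1|\le\epsilon_p\}$ with $\epsilon_p\to0$ slowly proves the lemma for bounded $|\mathcal R|$.

In the matrix model, $\beta_0=\beta_s+\kappa\,\Xi_1\Xi_2^\top/(d\sqrt r)$ with standard Gaussian $d\times r$ matrices $\Xi_1,\Xi_2$. Add to $\mathcal G_p$ the requirement that both have operator norm at most $3\sqrt d$, which fails with probability at most $2e^{-d/2}$. Projecting the two factors onto this convex set leaves $f_p(\beta_0)$ unchanged on $\mathcal G_p$ and changes its mean by $o(1)$. The resulting function of $(\Xi_1,\Xi_2)$ is $C/\sqrt{rd}$-Lipschitz. Gaussian concentration bounds the probability by $2e^{-c\epsilon^2rd}$. ∎

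Call a sequence of events *negligible* if its intersection with $\mathcal G_p$ has probability $o(1/|\mathcal R|)$. Events of probability $O(e^{-cp})$ are negligible. In the Gaussian model, "negligible" simply means that the probability tends to zero.

For $\alpha\in\mathbb R$ and $\sigma,\gamma\ge0$, define
$$\Lambda(\alpha,\sigma,\gamma)=\min\{\mathbb E\rho(\alpha U+\sigma Z-v):\ \mathbb Ev^2\le\gamma^2/\delta\},\tag{15}$$
where $v$ ranges over functions of $(U,Z)$.

**LEMMA A.2.** *The function $\Lambda$ is continuous, strictly convex and nondecreasing in $\sigma$. The minimizer is $v=V_t(\alpha U+\sigma Z)$, where $t\ge0$ is such that $\delta\,\mathbb Ev^2=\gamma^2$.*

*Proof.* A minimizer exists by weak compactness. The function $\Lambda$ is Lipschitz and convex, and its extension to negative $\sigma$ is even. So it is nondecreasing in $\sigma\ge0$.

Put $u=\alpha U+\sigma Z-v$. Since $\rho'>0$, the constraint is active and $v=t\rho'(u)$ for some $t\ge0$. This is the stated formula, and it shows that $v$ is bounded.

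If $\Lambda$ is affine on a segment, strict convexity of $\rho$ forces the two endpoints to have the same $u$. The difference of their variables $\alpha U+\sigma Z$ is then bounded, and hence zero. So the endpoints have the same $\alpha$, $\sigma$, $v$ and $\gamma$. ∎

**PROPOSITION A.3.** *Choose any $R=R_p\in\mathcal R$. Every subsequence has a further subsequence along which one of the following holds, with the same alternative and the same constants under Condition 2 and in the Gaussian model.*

*(i) For every $D$, the event $\{\|\widehat\beta_R\|\le D\}$ is negligible.*

*(ii) There is $(\alpha_*,\sigma_*)$ such that, for every $\epsilon>0$, outside a negligible event $\widehat\beta_R$ exists and $\|(\widehat\alpha_R,\widehat\sigma_R)-(\alpha_*,\sigma_*)\|\le\epsilon$.*

*In case (ii), $\sigma_*^2=\gamma_*^2+\zeta_*^2$, where $(\alpha_*,\gamma_*,\zeta_*)$ is the unique minimizer over $\mathbb R\times[0,\infty)^2$ of*
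$$\mathcal A(\alpha,\gamma,\zeta)=\Lambda\big(\alpha,\sqrt{\gamma^2+\zeta^2},\gamma\big)+T(\alpha,\gamma,\zeta).$$
*Here $T$ is a proper convex function on $\mathbb R^2\times[0,\infty)$ that is even in $\gamma$. If $\beta_s=0$, it is invariant under rotations of $(\alpha,\gamma)$.*

*Proof.* **Step 1: Normalization.** Let $\tilde R=R/n$, and let $\beta^\circ$ minimize $\tilde R+\frac12\|\cdot\|^2$. Outside an event of probability $O(e^{-cp})$, the design has operator norm $O(\sqrt n)$, so $\|\nabla L_n\|\le C$ everywhere.

The 1-strongly convex function $\tilde R+\frac12\|\cdot\|^2$ has the subgradient $\widehat\beta_R-\nabla L_n(\widehat\beta_R)$ at $\widehat\beta_R$. Hence $\|\beta^\circ\|\le2\|\widehat\beta_R\|+C$. If $\beta^\circ$ is unbounded, (i) holds along a subsequence. We therefore assume that $\beta^\circ$ is bounded, and normalize $\tilde R(\beta^\circ)=0$.

**Step 2: The limit of the penalty.** Let $h\sim N(0,I_p/p)$ be independent of everything else. For $a,b\in\mathbb R$ and $\lambda>0$, put
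$$F_p(a,b,\lambda)=\max_\beta\Big\{\langle a\beta_0/\kappa_1+bh,\beta\rangle-\frac\lambda2\|\beta\|^2-\tilde R(\beta)\Big\}.$$
As a function of $y=a\beta_0/\kappa_1+bh$, the maximizer is $\lambda^{-1}$-Lipschitz and equals $\beta^\circ$ at $y=(\lambda-1)\beta^\circ$. Its norm is therefore at most $C_\lambda(1+\|y\|)$, and $|F_p|\le C_\lambda(1+\|y\|^2)$.

The convex functions $\mathbb EF_p$ are thus pointwise bounded. Along a subsequence, they converge in the Gaussian model to a finite convex function $f$. This function is even in $b$. If $\beta_s=0$, it is invariant under rotations of $(a,b)$.

The limit under Condition 2 is the same. For $a=0$ this is immediate. Otherwise put $c=|a|\kappa/(\kappa_1\sqrt p)$ and substitute $\beta=cx/\lambda$. Conditionally on $h$, this writes $F_p$ as $(c^2/\lambda)F_{R'}(y_0\pm S)$ with $y_0$ fixed and $R'\in\mathcal C(W/(nc))$. Since $c^2p$ is constant, Theorem 2.1 shows that the two expectations differ by $o(1)$.

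Next, restrict the maximum to a sufficiently large fixed ball. This does not change $F_p$ when $\|\beta_0\|\le\kappa_1+1$ and $\|h\|\le2$. It changes the mean by $o(1)$, because $\|y\|$ has bounded fourth moments. The restricted maximum is convex and Lipschitz in $(\beta_0,h)$. Gaussian concentration in $h$, followed by Lemma A.1, shows that $\{|F_p-f|>\epsilon\}$ is negligible at each fixed $(a,b,\lambda)$.

**Step 3: Gaussian comparison.** We use the following form of the CGMT (Thrampoulidis, Oymak and Hassibi, 2015). Let $\beta$ and $\pi$ range over compact sets, let $\psi$ be continuous, and let $P$ be a square matrix. For standard Gaussian $\mathbf G,\mathbf Z,g$, put
$$M_1=\min_\beta\max_\pi\{\pi^\top\mathbf GP\beta+\psi(\beta,\pi)\},$$
$$M_2=\min_\beta\max_\pi\{\|P\beta\|\langle\mathbf Z,\pi\rangle-\|\pi\|\langle g,P\beta\rangle+\psi(\beta,\pi)\}.$$
Then $\mathbb P(M_1<c)\le2\mathbb P(M_2\le c)$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(M_1>c)\le2\mathbb P(M_2\ge c)$. The cited statement has $P=I$. It extends to invertible $P$ by substitution and to singular $P$ by a limit.

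Condition on $\beta_0$. Let $e=\beta_0/\|\beta_0\|$ and $P=I-ee^\top$, and write $\alpha=\langle e,\beta\rangle$ and $\sigma=\|P\beta\|$. We have $(1-2Y_i)X_i=U_ie+PG_i$, where $U_i$ has density $2\rho'(-\|\beta_0\|u)\phi(u)$ and $G_i$ is an independent standard Gaussian vector. With $\rho^*$ denoting the convex conjugate,
$$L_n(\beta)=\max_{\pi\in[0,1]^n}\frac1n\Big[\langle\pi,\alpha\mathbf U+\mathbf GP\beta\rangle-\sum_i\rho^*(\pi_i)\Big].$$
Taking $g=\sqrt p\,h$, the CGMT compares $L_n+\tilde R$ with $\Lambda_n(\alpha,\sigma,\gamma)+\tilde R(\beta)$. Here $\gamma=\langle h,P\beta\rangle$ and
$$\Lambda_n(\alpha,\sigma,\gamma)=\max_{\pi\in[0,1]^n}\frac1n\Big[\langle\pi,\alpha\mathbf U+\sigma\mathbf Z\rangle-\gamma\sqrt p\,\|\pi\|-\sum_i\rho^*(\pi_i)\Big].$$
This function is nonincreasing and $\sqrt{p/n}$-Lipschitz in $\gamma$. For $\gamma\ge0$, the minimax theorem identifies it with (15), computed under the empirical law of $(U_i,Z_i)$ and with $n/p$ in place of $\delta$.

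The minimum (15) is 1-Lipschitz in the radius of the constraint. It is also $\|(\alpha,\sigma)\|$-Lipschitz in the law of $(U,Z)$ for the Wasserstein-1 distance. To see this, couple the two laws, replace a feasible $v$ by its conditional expectation, and apply Jensen's inequality.

The Wasserstein distance from the empirical law to the law of $(U,Z)$ has conditional mean $o(1)$ on $\mathcal G_p$, and is $n^{-1/2}$-Lipschitz in the sample. The sample has a log-concave density with respect to the standard Gaussian measure, so Gaussian concentration applies (Ledoux, 2001). Hence any fixed deviation of $\Lambda_n$ from $\Lambda$ on a compact subset of $\mathbb R\times[0,\infty)^2$ is negligible.

By a diagonal argument we can now remove a single negligible event. Along any sequence of the remaining realizations in $\mathcal G_p$, we have $F_p\to f$ and $\Lambda_n\to\Lambda$ locally uniformly, $\|h\|\to1$, and $\langle h,e\rangle\to0$. Fix such a sequence.

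**Step 4: The function $T$.** Give $\beta$ the coordinates $(\alpha,\gamma,\zeta)$, where $\zeta$ is its distance from $\operatorname{span}(e,h)$. On bounded sets, $\sigma^2=\gamma^2+\zeta^2+o(1)$. Define
$$T(\alpha,\gamma,\zeta)=\sup_{a,b\in\mathbb R,\ \lambda>0}\Big\{a\alpha+b\gamma-\frac\lambda2(\alpha^2+\gamma^2+\zeta^2)-f(a,b,\lambda)\Big\}.$$
This function is lower semicontinuous and inherits the symmetries of $f$.

Say that $\beta_p$ *approaches* $(\alpha,\gamma,\zeta)$ if its first two coordinates converge to $(\alpha,\gamma)$ and its third has upper limit at most $\zeta$. We claim:

- (a) Every such sequence satisfies $\liminf\tilde R(\beta_p)\ge T(\alpha,\gamma,\zeta)$.
- (b) If $T(\alpha,\gamma,\zeta)<\infty$, some such sequence satisfies $\tilde R(\beta_p)\to T(\alpha,\gamma,\zeta)$.

Claim (a) follows by inserting $\beta_p$ in the definition of $F_p$. For (b), consider the closed proper convex function
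$$T_p(\alpha,\gamma,v)=\min\{\tilde R(\beta):\ \langle\beta_0/\kappa_1,\beta\rangle=\alpha,\ \langle h,\beta\rangle=\gamma,\ \|\beta\|^2\le v\}.$$
Its conjugate at $(a,b,-\lambda/2)$ is $F_p(a,b,\lambda)$ for $\lambda>0$ and is $+\infty$ for $\lambda<0$.

We use two results of Rockafellar and Wets (2009). Convex functions that converge on a dense set to a closed convex function, whose domain has nonempty interior, epi-converge to it (Theorem 7.17). Conjugation preserves epi-convergence of closed proper convex functions (Theorem 11.34). Thus $T_p$ epi-converges to a function whose value at $(\alpha,\gamma,\alpha^2+\gamma^2+\zeta^2)$ is $T(\alpha,\gamma,\zeta)$. A recovery sequence for this epi-limit gives (b).

Applying (a) to convex combinations of sequences from (b) shows that $T$ is convex. It is finite at any limit point of the coordinates of $\beta^\circ$. By Lemma A.2, $\mathcal A$ has at most one minimizer.

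**Step 5: Conclusion.** Let $\mathcal K$ be a compact set of pairs $(\alpha,\sigma)$. Let $\mathcal A_{\mathcal K}$ be the minimum of $\mathcal A$ subject to $(\alpha,\sqrt{\gamma^2+\zeta^2})\in\mathcal K$.

We have $\Lambda_n(\alpha,\sigma,\gamma)\ge\Lambda_n(\alpha,\sigma,|\gamma|)$, and $T$ is even in $\gamma$. By (a), the minimum of the comparison objective over $\{\beta:(\alpha,\sigma)\in\mathcal K\}$ has lower limit at least $\mathcal A_{\mathcal K}$. By (b) and monotonicity in $\sigma$, its minimum over any centered ball of radius greater than $\|(\alpha,\gamma,\zeta)\|$ has upper limit at most $\mathcal A(\alpha,\gamma,\zeta)$. The CGMT transfers both bounds, with any fixed tolerance, to $L_n+\tilde R$ outside negligible events.

Suppose $\mathcal A$ has no minimizer. For $\mathcal K=\{\sigma\ge0,\ \alpha^2+\sigma^2\le D^2\}$ we then have $\mathcal A_{\mathcal K}>\inf\mathcal A$, and (i) follows.

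Otherwise, take $D=\|(\alpha_*,\sigma_*)\|+1$ and $\epsilon<1$. Let $\mathcal K$ be the same half-disc with the open $\epsilon$-neighborhood of $(\alpha_*,\sigma_*)$ removed. Again $\mathcal A_{\mathcal K}>\min\mathcal A$. So every minimizer of $L_n+\tilde R$ over the ball of radius $D$ has $(\alpha,\sigma)$ in that neighborhood, and is interior to the ball. By convexity these are exactly the global minimizers, which proves (ii). ∎

Proposition A.3 also applies to the ridge penalty $n\lambda_0\|\beta\|^2/2$. In that case $F_p$ is quadratic in $y$, Theorem 2.1 is not needed, and $T=\lambda_0(\alpha^2+\gamma^2+\zeta^2)/2$.

### A.3. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Fix $\epsilon>0$. Let $\mathcal B_R$ be the event that the truncated error differs from $\mathcal E_D(R)$ by more than $\epsilon$. Choose $R_p$ to maximize $\mathbb P(\mathcal B_R\cap\mathcal G_p)$.

The squared error equals $(\widehat\alpha_R-\|\beta_0\|)^2+\widehat\sigma_R^2$. Along any subsequence supplied by Proposition A.3, the truncated error therefore converges to the same constant in both models, and deviations are negligible. By bounded convergence, $\mathcal E_D(R_p)$ converges to that constant. Hence $|\mathcal R|\,\mathbb P(\mathcal B_{R_p}\cap\mathcal G_p)\to0$ along the whole sequence. A union bound proves the first claim.

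For the second claim, work in the Gaussian model. Project $\widehat\beta_R$ onto the ball of radius $2\kappa$ about $\beta_s$, and use $\beta_s$ if $\widehat\beta_R$ does not exist. This estimator has risk at most $\mathcal E_{16\kappa^2}(R)+o(1)$, uniformly in $R$.

The van Trees inequality bounds the Bayes risk of a coordinate from below by the reciprocal of the sum of the data and prior Fisher informations (Gill and Levit, 1995). These are at most $n/4$ and equal to $p/\kappa^2$, respectively. The total risk is thus at least $p/(n/4+p/\kappa^2)$. ∎

Now let $\beta_s=0$, and write $V=V_t(\omega)$ and $V'=V_t'(\omega)$. Integration by parts gives
$$\mathbb E[ZV]=\sigma\,\mathbb EV',\qquad\mathbb E[UV]=\alpha\,\mathbb EV'-\kappa\,\mathbb E[\rho'(\kappa U)V].\tag{16}$$

*Proof of Theorem 3.2.* By the same union bound, it suffices to show that $(\alpha_*,\sigma_*)\in\mathcal S$ in case (ii). We drop the stars.

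Suppose first that $\gamma=0$. If $\alpha\ne0$, rotate $(\alpha,0)$ to $(\alpha\cos\psi,|\alpha|\sin\psi)$ with small $\psi>0$. This leaves $T$ unchanged. Using the constant $v=|\alpha|\sin\psi/\sqrt\delta$ in (15) lowers $\Lambda$ by at least $c\psi-O(\psi^2)$ for some $c>0$, a contradiction. So $\alpha=0$, and (3)–(5) hold with $t=0$.

Suppose now that $\gamma>0$. Let $V$ be the minimizer in Lemma A.2, so that $t>0$ and $\delta\,\mathbb EV^2=\gamma^2\le\sigma^2$. This is (4). The smooth function
$$(\alpha',\sigma',\gamma')\mapsto\mathbb E\rho(\alpha'U+\sigma'Z-\gamma'V/\gamma)$$
majorizes $\Lambda$ and agrees with it at $(\alpha,\sigma,\gamma)$. Its gradient there is $t^{-1}(\mathbb E[UV],\mathbb E[ZV],-\gamma/\delta)$.

Rotating $(\alpha,\gamma)$ at fixed $\zeta$ preserves $T$ and moves $(\alpha,\sigma,\gamma)$ with velocity $(\gamma,-\alpha\gamma/\sigma,-\alpha)$. The derivative of the majorant must vanish, so
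$$\mathbb E[UV]-(\alpha/\sigma)\mathbb E[ZV]+\alpha/\delta=0.$$
By (16), this is (3), which also gives $\alpha>0$.

Finally, decreasing $\gamma$ at fixed $(\alpha,\zeta)$ does not increase $T$, because $T$ is even and convex in $\gamma$. Hence $(\gamma/\sigma)\mathbb E[ZV]-\gamma/\delta\le0$. By (16), this is (5). ∎

### A.4. Proof of Theorem 3.3

With $u=\mathrm{Prox}_{t\rho}(x)$, we have
$$x=u+t\rho'(u),\qquad V_t(x)=t\rho'(u),\qquad V_t'(x)=\frac{t\rho''(u)}{1+t\rho''(u)}.$$
As $t$ increases, $V_t(x)$ increases from $0$ to $\infty$. So (3) determines a unique $t(\alpha,\sigma)$, which is continuous on $[0,\infty)^2$ and differentiable for $\alpha>0$. Thus $\mathcal S$ is closed. It contains the origin, and by (4) it does not contain $(\kappa,0)$. Under (3), equation (16) becomes
$$\mathbb E[UV]=\alpha(\mathbb EV'-1/\delta).\tag{17}$$
For $\alpha>0$, condition (5) is therefore equivalent to $\mathbb E[UV]\le0$.

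**LEMMA A.4.** *If $0<\alpha\le\kappa$ and $\sigma,t>0$, then $\mathbb E[UV]<0$.*

*Proof.* The derivative $(\log V_t)'=1/(1+e^u+V_t)$ is decreasing, so $V_t$ is log-concave.

The value $V_t(x)$ is the unique positive solution $w$ of $w(1+e^{w-x})=t$, whose left side increases in $w$. Fix $x>0$, and put $A=e^x$ and $v=V_t(-x)$. Then $t=v(1+Ae^v)$. At $w=Av$ the left side equals $v(A+e^{Av})$, which exceeds $t$ because $e^{Av}-1>A(e^v-1)$. Hence $V_t(x)<e^xV_t(-x)$.

Thus $\tilde V(x)=e^{-x/2}V_t(x)$ is log-concave and satisfies $\tilde V(x)<\tilde V(-x)$ for $x>0$. Its Gaussian convolution $\tilde g(x)=\mathbb E\tilde V(x+\sigma Z)$ is also log-concave. With $\phi_\sigma$ denoting the $N(0,\sigma^2)$ density, for $x>0$,
$$\tilde g(-x)-\tilde g(x)=\int_0^\infty[\tilde V(-y)-\tilde V(y)][\phi_\sigma(y-x)-\phi_\sigma(y+x)]\,dy>0.$$
These two properties make $\tilde g$ strictly decreasing on $[0,\infty)$. It follows that $\tilde g(b+x)<\tilde g(b-x)$ for $b\ge0$ and $x>0$.

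Now put $g(x)=\mathbb EV_t(x+\sigma Z)=e^{x/2+\sigma^2/8}\tilde g(x+\sigma^2/2)$. Then $g(x)<e^xg(-x)$ for $x>0$. Since $\alpha\le\kappa$,
$$\mathbb E[UV]=2\int_0^\infty y\,\phi(y)\rho'(-\kappa y)\big[g(\alpha y)-e^{\kappa y}g(-\alpha y)\big]dy<0.\qquad∎$$

**LEMMA A.5.** *Let $\alpha,\sigma>0$ and $v_c=V_{t(c\alpha,c\sigma)}(c\omega)/c$. Then $\mathbb E[Uv_c]$ has a positive derivative at $c=1$.*

*Proof.* Put $\tilde t(c)=t(c\alpha,c\sigma)/c$, so that $v_c=\tilde t(c)\rho'(c(\omega-v_c))$. Differentiating at $c=1$ gives the bounded function
$$\dot v=V'\cdot[u+\vartheta(1+e^u)],\qquad u=\mathrm{Prox}_{t\rho}(\omega),\quad\vartheta=\tilde t'(1)/t.$$

Let $\tilde{\mathbb E}$ denote expectation under the law reweighted by $\rho'(\kappa U)$. Under this law, $U$ has density proportional to $\rho''(\kappa y)\phi(y)$. So $\omega$ has an even log-concave density $\varpi$. By (3), $\tilde{\mathbb E}v_c$ does not depend on $c$, and hence $\tilde{\mathbb E}\dot v=0$.

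A change of variables gives
$$\tilde{\mathbb E}[uV']=\int u\,t\rho''(u)\,\varpi(u+t\rho'(u))\,du\le0.$$
The inequality holds because $\rho''$ is even and $u+t\rho'(u)\ge|-u+t\rho'(-u)|$ for $u>0$. Therefore $\vartheta\ge0$. As a function of $\omega$, $\dot v$ then changes sign exactly once, from negative to positive, at some point $x_0$.

The function $y/\rho'(\kappa y)=y(1+e^{-\kappa y})$ is strictly increasing. The Gaussian location family has monotone likelihood ratio, so $\psi(x)=\tilde{\mathbb E}[U/\rho'(\kappa U)\mid\omega=x]$ is strictly increasing as well. Finally, $\mathbb E[U\dot v]$ is a positive multiple of
$$\tilde{\mathbb E}[\psi(\omega)\dot v]=\tilde{\mathbb E}[(\psi(\omega)-\psi(x_0))\dot v]>0.\qquad∎$$

*Proof of Theorem 3.3.* Let $(\alpha,\sigma)$ be a point of $\mathcal S$ closest to $(\kappa,0)$. We show that its squared distance equals $\mathcal E_{\rm ridge}$. The proof of Theorem 3.2 places every ridge limit in $\mathcal S$. So the squared distance is at most $\mathcal E_{\rm ridge}$, which is therefore positive.

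For the reverse inequality, note that the ridge estimator has squared norm at most $2\log2/\lambda$. Hence $\mathcal E_{\rm ridge}\le\kappa^2$, which settles the case $\alpha=0$. Assume $\alpha>0$, so that $t,\sigma>0$.

We claim that (4) is an equality. Suppose it is strict.

- If (5) is also strict, the point is interior to $\mathcal S$ and cannot be closest.
- If (5) is an equality, then $\mathbb E[UV]=0$, and Lemma A.4 gives $\alpha>\kappa$. By Lemma A.5, $(c\alpha,c\sigma)$ satisfies (5) for $c$ slightly below one. It satisfies (4) by continuity. It is also closer to $(\kappa,0)$, because $\alpha>\kappa$.

Both cases are contradictory, so $\delta\,\mathbb EV^2=\sigma^2$.

Put $\lambda=(1/\delta-\mathbb EV')/t\ge0$. Apply the tangent inequality for $\rho$ at $\omega-V$, where its slope is $V/t$, and then the Cauchy–Schwarz inequality. By (16) and (17), for all $\alpha'\in\mathbb R$ and $\gamma'\ge0$,
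$$\Lambda(\alpha',\gamma',\gamma')\ge\mathbb E\rho(\omega-V)-\lambda\alpha(\alpha'-\alpha)-\lambda\sigma(\gamma'-\sigma),$$
with equality at $(\alpha',\gamma')=(\alpha,\sigma)$. For the ridge penalty, $\mathcal A$ is nondecreasing in $\zeta$. It follows that $(\alpha,\sigma,0)$ minimizes $\mathcal A$ for ridge with parameter $\lambda$.

If $\lambda>0$, the squared distance is thus $\mathcal E(\lambda)$. If $\lambda=0$, the minimizers for positive parameters have norm at most $\|(\alpha,\sigma)\|$. They converge to this unique minimizer as the parameter tends to zero. In both cases the squared distance is at least $\mathcal E_{\rm ridge}$.

Now apply Theorem 3.2 with $D=2\kappa+1$. Estimators of larger norm have squared error above $\kappa^2\ge\mathcal E_{\rm ridge}$ with probability tending to one. This proves the lower bound.

For the converse, use the $2p$ covariates $\pm e_j/p$, each with response zero and weight $\tau/(2p)=2n\lambda p^2$. The total weight is $4n\lambda p^2$. Since $\rho(x)+\rho(-x)=2\log2+x^2/4+O(x^4)$, the penalty $R/n$ equals a constant plus $\lambda\|\beta\|^2/2+o(1)$, uniformly on bounded sets. The ridge objective is strongly convex and its minimizer is bounded, so the two estimators differ by $o(1)$. ∎

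### A.5. Proof of Proposition 4.1

Partition the rows, and likewise the columns, into at most $2d/m$ groups of size at most $m$. Since $mr/\log d\to\infty$, with probability tending to one every corresponding block of rows of $\Xi_1$ and $\Xi_2$ has squared norm at most $2mr$. Every block of $\beta_0$ then has nuclear norm at most $c_0=2\kappa m\sqrt r/d$.

In each block, take a symmetric $1/2$-net of the operator-norm unit ball, of size at most $2\cdot5^{m^2}$. Let $\mathcal Q$ be the union of these nets, divided by $c_0$. The norm $N(\beta)=\max_{Q\in\mathcal Q}\langle Q,\beta\rangle$ satisfies
$$\max_{\rm blocks}\frac{\|\beta_{\rm block}\|_*}{2c_0}\le N(\beta)\le\max_{\rm blocks}\frac{\|\beta_{\rm block}\|_*}{c_0}.$$
A Gaussian block has expected operator norm at most $2\sqrt m$. With $\eta=(r/m)^{1/4}\to0$, we therefore have
$$\mathbb E\sup_{N(\beta)\le1}\langle G,\beta\rangle\le2c_0(2d/m)^2\cdot2\sqrt m\le C\eta^2\sqrt n.\tag{18}$$

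Use the entry $\beta_{11}$ as a slack variable, and define
$$R_0(\beta)=n\eta\Big[(d\beta_{11})_++\sum_{Q\in\mathcal Q}(\langle Q,\beta\rangle-d\beta_{11})_+\Big]\ge n\eta N(\beta).$$
We have $0\le\rho(cx)/c-x_+\le(\log2)/c$. Taking $c$ large gives a synthetic dataset, with all responses zero, whose penalty satisfies $0\le R-R_0\le1$. Its total weight does not depend on $c$ and is $\exp(O(m^2))$. The penalty is coercive, so $\widehat\beta_R$ exists.

Let $\beta'$ be $\beta_0$ with its $(1,1)$ entry replaced by $2/d$. Then $\|\beta'-\beta_0\|=O_{\mathbb P}(1/d)=o_{\mathbb P}(c_0)$. With probability tending to one, $N(\beta')\le2$, and so $R_0(\beta')=2n\eta$.

Let $L(\beta)=\mathbb E[L_n(\beta)\mid\beta_0]$. Comparing $\widehat\beta_R$ with $\beta'$ gives
$$L_n(\widehat\beta_R)+\eta N(\widehat\beta_R)\le L(\beta_0)+o_{\mathbb P}(1)\le\log2+o_{\mathbb P}(1).$$
Hence $N(\widehat\beta_R)\le1/\eta$ with probability tending to one. Symmetrization, the contraction inequality and (18) give
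$$\mathbb E\sup_{N(\beta)\le1/\eta}|L_n(\beta)-L(\beta)|\le C\eta.$$
Therefore $L(\widehat\beta_R)-L(\beta_0)=o_{\mathbb P}(1)$. The convex function $L$ is minimized at $\beta_0$, and its Hessian is bounded below on bounded sets, uniformly in $p$. It follows that $\|\widehat\beta_R-\beta_0\|\to0$ in probability. ∎
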